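\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Nb}{\mathbb{N}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\main}{\mathsf{main}}
\newcommand{\load}{\mathsf{load}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\start}{\mathsf{start}}
\newcommand{\clean}{\mathsf{clean}}
\newcommand{\meet}{\mathsf{meet}}
\newcommand{\flip}{\mathsf{turn}}
\newcommand{\code}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Polygraphic interpretations over natural numbers\\
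for every total computable function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polygraphic interpretation proves termination of a functional program by means of currents, which estimate values, and heats, which bound the number of computation steps. We determine which functions this method reaches when a current is one natural number and the maps are only required to be monotone. Without using any information on its running time, we translate each deterministic stack machine into an orthogonal first-order functional program that computes the same function with linear overhead. This program has such an interpretation if and only if the machine halts on all inputs. The heat of its main function can then be taken in $O(n+T(n))$, where $T$ is the worst-case running time of the machine. The maps are computable but, in general, not polynomial, and some translation is unavoidable. It follows that no computable function bounds the complexity of all the systems that are proved terminating by these interpretations, by dependency pairs with a weakly monotone algebra over $\Nb$, or by tuple interpretations over $\Nb^2$. By contrast, if the currents of the constructors alone have multiply recursive bounds, one gets exactly the multiply recursive functions.
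\end{abstract}

\section{Introduction}

A termination method usually puts a ceiling on the complexity of the term rewriting systems (TRSs) it can handle. The ceiling is doubly exponential for polynomial interpretations~\cite{HL89} and multiply recursive for the lexicographic path order~\cite{W95}. It remains multiply recursive in the dependency pair framework with its usual processors, as long as the base orders have that complexity~\cite{MS11}. Even arbitrary simplification orders have a ceiling: Andreas Weiermann has bounded their derivation lengths by Hardy functions below the small Veblen ordinal~\cite{W94}, and Ingo Lepper has shown this to be optimal~\cite{L04}. This bound covers every strictly monotone interpretation in $\Nb$, however fast its maps grow~\cite{Z94}.

In~\cite{G07}, Yves Guiraud has proposed to analyse functional programs with his polygraphic interpretations~\cite{G06}. A term is seen as a circuit. Each gate transmits a \emph{current} and produces \emph{heat}; a rule must lower the heat and must not raise the current. He had two aims: to go beyond simplification orders, and to get complexity bounds that are close to the real cost. He has illustrated both, on division and on doubling, with the simplest instance of the method, where currents and heats are natural numbers. We call this instance a \emph{numerical interpretation}. Guillaume Bonfante and Yves Guiraud have then characterised polynomial time by restricting the shape of the maps~\cite{BG09}. The same separation between cost and size underlies the more recent tuple interpretations~\cite{KV21,Y22,GV23}.

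These two aims raise two questions. How far beyond simplification orders do numerical interpretations go? And how close to the real cost can the heat be? When the carrier is arbitrary, interpretations are complete for a trivial reason, since terms can be interpreted by themselves~\cite{Z94,EWZ08}. Natural numbers are much more constraining. For instance, the program
\[
f(x)\to g(x,x,x),\qquad g(s(x),s(y),z)\to g(x,y,z),\qquad g(0,s(y),z)\to f(z)
\]
terminates because the two copies of $x$ reach $0$ together. It has no numerical interpretation (example~\ref{ex:none}), because a monotone heat must also pay for executions in which one copy has become smaller than the other. Thus a numerical interpretation proves termination even when data may decrease at any time. Such robustness normally yields a complexity bound, by Dickson's lemma or Kruskal's theorem, and one expects a ceiling here too.

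We prove that there is none, and that the heat can be exact up to a constant factor. From the instructions of a deterministic stack machine $M$, we build a functional program $\Sigma_M$ that computes the same function with linear overhead. It admits a numerical interpretation if and only if $M$ halts on every input. In that case, it admits one in which the current of an input word is its length and the heat of the main function satisfies
\[
T_M(n)\;\le\;[\main](n)\;\le\;C\,(n+T_M(n)+1).
\]
Here $T_M$ is the worst-case running time of $M$ and $C$ depends only on the number of stacks. In particular, every total computable function has a program with a numerical interpretation. We also locate the source of this strength. If the currents of the \emph{constructors} have multiply recursive bounds, as they do in the examples of~\cite{G07}, one gets exactly the multiply recursive functions, whatever the other currents and the heats are.

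The completeness statement concerns the translated programs, and the example above shows that it cannot hold for all programs. The maps we build are computable, but they depend on $T_M$ and are not polynomials in general. The cost we measure is the number of term rewriting steps, that is, of computation $3$-cells; we do not count the structure $3$-cells of the polygraph.

Completeness proofs such as the one of~\cite{BG09} equip a machine with a clock that is known in advance and is itself computed within the method. No such clock is available here. Instead, each stack is stored twice, and the currents order the two copies in opposite ways, so that a decrease cannot change the letter that is read. Since $\Nb$ only contains finite reversed chains, this works inside finite blocks of integers, called levels, and a value may still fall to a lower level. The program recovers from such falls by restarting with longer and longer clocks. A second layer of restarts keeps the total cost of the falls within a constant factor. Three ingredients are borrowed: the analysis of unreliable executions comes from lossy counter machines~\cite{M03,S10}, the double storage recalls the dual-rail coding of monotone circuits~\cite{Go77}, and restarting is a form of iterative deepening~\cite{K85}.

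Section~\ref{sec:prelim} presents programs (\ref{ss:programs}), numerical interpretations (\ref{ss:interp}) and a way to build them from lossy runs (\ref{ss:lossy}). Section~\ref{sec:results} contains the construction (\ref{ss:rails} to~\ref{ss:restart}), the main theorem~\ref{th:main} with its consequences, and theorem~\ref{th:mr} on multiply recursive functions.

\section{Functional programs, interpretations and lossy runs}
\label{sec:prelim}

\subsection{Functional programs and stack machines}
\label{ss:programs}

\begin{definition}
A \emph{(functional) program} is a finite one-sorted TRS whose operations are divided into \emph{constructors} and \emph{functions}, subject to the following conditions. Each rule has the shape $f(\vec p)\to t$, where $f$ is a function and $\vec p$ is a list of constructor terms in which no variable is repeated. No two left-hand sides have a common instance. The program is \emph{tail-recursive} when each right-hand side is either a constructor term or a function applied to constructor terms.
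\end{definition}

Programs are orthogonal, and they are first-order functional programs in the sense of~\cite{G07}. A \emph{value} is a ground constructor term and a \emph{call} is a function applied to values. An \emph{evaluation} is a reduction of a ground term in which each step rewrites a call. Steps on distinct calls commute, so all maximal evaluations of a term have the same length and the same outcome. We identify a word $a_1\cdots a_n$ with the value $a_1(\cdots a_n(\nil))$. A program with a unary function $\main$ \emph{computes} the partial map that sends a word $w$ to $w'$ when $\main(w)$ evaluates to the word $w'$.

\begin{definition}
A \emph{machine} has $k\ge1$ stacks over a finite non-empty alphabet $\Gamma$ and a finite set of control states, with initial state $q_0$. Each state carries one instruction:
\begin{itemize}
\item push a letter $a$ on stack $i$ and go to $q'$;
\item pop stack $i$ and go to $q_a$ if the letter was $a$, or go to $q_e$ if the stack was empty;
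\item halt.
\end{itemize}
Stacks are written top first. At the beginning, stack $1$ holds the mirror image of the input and the other stacks are empty. The result is the mirror image of stack $1$. Time is the number of push and pop instructions executed. If $M$ halts on all words, $T_M(n)$ is its greatest time on a word of length at most $n$.
\end{definition}

A multitape Turing machine running in time $T$ is simulated by such a machine in time $O(n+T(n))$, with two stacks for each tape. Inputs that contain work symbols can be rejected in a first pass.

\subsection{Numerical interpretations}
\label{ss:interp}

The set $\Nb^n$ carries the product order, and \emph{monotone} always means weakly monotone.

\begin{definition}
Let us assign to each operation $\varphi$ of arity $n$ of a program two monotone maps from $\Nb^n$ to $\Nb$, its \emph{current} $\varphi_*$ and its \emph{heat} $[\varphi]$, with $[\varphi]=0$ when $\varphi$ is a constructor. Given a valuation $\rho$ of the variables in $\Nb$, we put $x_*=\rho(x)$, $[x]=0$ and
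\[
\varphi(t_1,\dots,t_n)_*=\varphi_*(t_{1*},\dots,t_{n*}),\qquad
[\varphi(t_1,\dots,t_n)]=[\varphi](t_{1*},\dots,t_{n*})+\sum_i\,[t_i].
\]
This is a \emph{numerical interpretation} when $t_*\ge t'_*$ and $[t]>[t']$ hold for every rule $t\to t'$ and every valuation. It \emph{measures words} when $\nil_*=0$ and $a_*(n)=n+1$ for every letter $a$.
\end{definition}

In the language of~\cite{G07}, this is a polygraphic interpretation of the computation $3$-cells into $(\Nb,\ast,\Nb)$ where duplication copies its current, permutation exchanges its two currents, and only functions produce heat. The structure $3$-cells of the constructors then preserve currents and heats, and they terminate by themselves~\cite{G06}. So the associated polygraphic program terminates, and the TRS does too by~\cite[theorem~3.3.2]{G07}. We will only need the following direct fact.

\begin{proposition}\label{pr:sound}
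For a numerical interpretation, each evaluation step $t\to t'$ satisfies $t_*\ge t'_*$ and $[t]>[t']$. Hence an evaluation of $t$ has at most $[t]$ steps.
\end{proposition}

\begin{proof}
Values have no heat. So, for a step at the root, the two inequalities are those of the rule, at the valuation given by the currents of the substituted values. They pass to contexts by monotonicity.
\end{proof}

\begin{example}\label{ex:none}
The three-rule program of the introduction is innermost terminating: after a step on $f$, the first two arguments of $g$ stay equal and the third rule cannot apply. Being orthogonal, it terminates~\cite{Gr95}. Suppose that it has a numerical interpretation and let $n_i$ be the current of $s^i(0)$. There exist $i<j$ with $n_i\le n_j$, which gives the contradiction
\[
[f](n_j)>[g](n_j,n_j,n_j)\ge[g](n_i,n_j,n_j)\ge[g](n_0,n_{j-i},n_j)>[f](n_j).
\]
By Dickson's lemma, the argument also excludes currents in any $\Nb^d$.
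\end{example}

\subsection{Lossy runs}
\label{ss:lossy}

Let us fix a tail-recursive program and monotone currents for its constructors. We assume that these currents are \emph{proper}: the inverse image of a finite set is finite.

\begin{definition}
A \emph{state} is an expression $f(\vec n)$, where $f$ is a function and $\vec n$ is a list of natural numbers. A \emph{lossy step} from $f(\vec n)$ consists of a rule $f(\vec p)\to t$ and a valuation such that $\vec p_*\le\vec n$. The entries of $\vec p_*$ are the \emph{matched values}. If $t=g(\vec t\,)$ with $g$ a function, the step leads to the state $g(\vec t_*)$. If $t$ is a constructor term, the step stops with \emph{result} $t_*$. A \emph{lossy run} is a finite or infinite sequence of consecutive lossy steps; it need not be maximal.
\end{definition}

\begin{lemma}\label{le:least}
Assume that there is no infinite lossy run. Then the currents of the constructors extend to a numerical interpretation in which $[f](\vec n)$ is the greatest length of a lossy run from $f(\vec n)$.
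\end{lemma}

\begin{proof}
By properness, there are finitely many steps from each state. By K\"onig's lemma, there are finitely many runs from each state. So $[f](\vec n)$ is defined. Let $f_*(\vec n)$ be the greatest result of a run from $f(\vec n)$, or $0$ if there is none. If $\vec n\le\vec n'$, each step from $f(\vec n)$ is also a step from $f(\vec n')$, so both maps are monotone. Finally, a rule $f(\vec p)\to t$ and a valuation form a step from $f(\vec p_*)$. If $t=g(\vec t\,)$, this gives $[f](\vec p_*)\ge1+[g](\vec t_*)$ and $f_*(\vec p_*)\ge g_*(\vec t_*)$. If $t$ is a constructor term, it gives $[f](\vec p_*)\ge1$ and $f_*(\vec p_*)\ge t_*$.
\end{proof}

\section{The strength of numerical interpretations}
\label{sec:results}

\subsection{Rails and their currents}
\label{ss:rails}

We fix the alphabet $\Gamma$ and a total order on it. Up to~\ref{ss:main}, our programs use the following constructors:
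\begin{itemize}
\item $\nil$ and the letters $a\in\Gamma$, for words;
\item $0$ and $s$, for counters;
\item for each sign $\sigma\in\{+,-\}$, a unary $e^\sigma$ and a unary $a^\sigma$ for each $a\in\Gamma$.
\end{itemize}
A \emph{rail} of sign $\sigma$ over a word $w$ is a value $a_1^\sigma(\cdots a_j^\sigma(e^\sigma(w)))$. It stores the stack $a_1\cdots a_j$ on top of a copy of $w$. We choose a letter $\bullet$ and write $\bar s$ for $\bullet^-$. The \emph{clock} $j$ over $w$ is the pair $\big(s^j(0),\,\bar s^{\,j}(e^-(w))\big)$.

We write $\preceq$ for the lexicographic order on words, in which a prefix comes first, $\varepsilon$ for the empty word, and $c|_B$ for the word $c$ truncated to its first $B$ letters.

\begin{definition}
A \emph{scale} consists of natural numbers $N_0<N_1<\cdots$ and positive integers $B_0,B_1,\dots$ We denote by $\lambda(n)$ the least $\ell$ such that $n\le N_\ell$.

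Consider the pairs $(\ell,c)$, with $\ell\in\Nb$ and $c$ a word of length at most $B_\ell$. Order them first by $\ell$, then by $\preceq$ for the sign $+$ and by the reverse of $\preceq$ for the sign $-$. Both orders are isomorphic to $\Nb$. We write $\code{\ell,c}^\sigma$ for the natural number that corresponds to $(\ell,c)$, and we call $\ell$ its \emph{level}. The level of a number does not depend on the sign. The currents associated with the scale are
\begin{gather*}
\nil_*=0_*=0,\qquad a_*(n)=s_*(n)=n+1,\\
e^\sigma_*(n)=\code{\lambda(n),\varepsilon}^\sigma,\qquad
a^\sigma_*\big(\code{\ell,c}^\sigma\big)=\code{\ell,(ac)|_{B_\ell}}^\sigma .
\end{gather*}
\end{definition}

These maps are monotone, since $\lambda$ is monotone and both prefixing and truncation preserve $\preceq$. They are proper, since $\lambda$ has finite fibres, levels are finite and $a^\sigma_*$ preserves levels. The next lemma says that, within one level, two rails of opposite signs form a reliable stack.

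\begin{lemma}\label{le:rails}
Let $y$ and $z$ be numbers of level $\ell$ and let $c$ be a word with $|c|<B_\ell$.
\begin{enumerate}
\item If $z\le\code{\ell,c}^\sigma$, then $a^\sigma_*(z)\le\code{\ell,ac}^\sigma$.
\item If $c=ac'$ and $a^\sigma_*(z)\le\code{\ell,c}^\sigma$, then $z\le\code{\ell,c'}^\sigma$.
\item If $a^+_*(y)\le\code{\ell,c}^+$ and $a^-_*(z)\le\code{\ell,c}^-$, then $c$ begins with $a$.
\item If $\lambda(n)=\ell$ and $e^-_*(n)\le\code{\ell,c}^-$, then $c$ is empty.
\end{enumerate}
\end{lemma}

\begin{proof}
The first point is monotonicity. The comparison of a word $d$ with $c$ is determined by the first $|c|+1$ letters of $d$, so $d$ and $d|_{B_\ell}$ compare with $c$ in the same way. For the second point, write $z=\code{\ell,d}^\sigma$: then $(ad)|_{B_\ell}$ compares with $ac'$ as $d$ does with $c'$. The hypotheses of the third point give $ad\preceq c\preceq ad'$ for some words $d$ and $d'$, so $c$ begins with $a$. Those of the fourth give $c\preceq\varepsilon$.
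\end{proof}

\begin{remark}\label{re:thread}
Let us follow one argument along consecutive lossy steps. We call it a \emph{thread} when each of the rules transforms it in one of the following ways, for a fixed sign $\sigma$:
\[
z\mapsto z,\qquad z\mapsto a^\sigma(z),\qquad z\mapsto a^\sigma(a^\sigma(z)),\qquad
a^\sigma(z)\mapsto z,\qquad e^\sigma(z)\mapsto e^\sigma(z).
\]
In each case, the new value has the level of the matched value, which is at most the level of the old value. So the level of a thread never increases. If it is at most $\ell$ at the beginning and at least $\ell$ at the end, then all the values of the thread, including the matched ones, have level $\ell$.
\end{remark}

\subsection{Simulation of a machine}
\label{ss:simulation}

\begin{definition}
A \emph{routine with $r$ rails}, of signs $\sigma_1,\dots,\sigma_r$, is a tail-recursive program with the following properties.
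\begin{itemize}
\item It has a function $\main$, which occurs in no right-hand side and has a single rule, of the shape $\main(x)\to g(\vec t\,)$ with $g$ a function. The other functions have arity at least $r+1$.
\item For each word $w$, the evaluation of $\main(w)$ is infinite or ends with a word. After $j\ge1$ steps, unless it has ended, it is at a call $f(w,z_1,\dots,z_r,\dots)$, where $z_i$ is a rail of sign $\sigma_i$ over $w$ that stores at most $j$ letters.
\end{itemize}
Let a scale be fixed and let $D$ be a monotone map with $D(n)\ge n+1$. The routine is \emph{guarded by $D$} when each non-empty lossy run from $\main(n)$ to a state $f(x,z_1,\dots,z_r,\dots)$ satisfies:
\begin{itemize}
\item[(G1)] $x\le n$;
\item[(G2)] if $\lambda(x)$ and the levels of $z_1,\dots,z_r$ are all at least $\lambda(n)$, then the run has length at most $D(n)$.
\end{itemize}
\end{definition}

A guarded routine may have infinite lossy runs: its length is only controlled as long as no level has fallen.

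Let $M$ be a machine with $k$ stacks. We write $S$ for the list of variables $y_1,z_1,\dots,y_k,z_k$. For $a$ a letter or the symbol $e$, we write $S_i^a$ for this list with $y_i,z_i$ replaced by $a^+(y_i),a^-(z_i)$. The program $P_M$ has the following rules, where $a$ ranges over $\Gamma$, except in the rule for a push:
\begin{align*}
\main(x)&\to\load\big(x,\,e^+(x),e^-(x),\dots,e^+(x),e^-(x),\,x\big)\\
\load(x,S,a(w))&\to\load(x,S_1^a,w)\\
\load(x,S,\nil)&\to\run_{q_0}(x,S)\\
\run_q(x,S)&\to\run_{q'}(x,S_i^a)\qquad\text{if $q$ pushes $a$ on stack $i$}\\
\run_q(x,S_i^a)&\to\run_{q_a}(x,S)\qquad\ \text{if $q$ pops stack $i$}\\
\run_q(x,S_i^e)&\to\run_{q_e}(x,S_i^e)\qquad\text{if $q$ pops stack $i$}\\
\run_q(x,S)&\to\out(x,S,\nil)\qquad\text{if $q$ halts}\\
\out(x,S_1^a,w)&\to\out(x,S,a(w))\\
\out(x,S_1^e,w)&\to w .
\end{align*}
The evaluation of $\main(w)$ loads $w$, follows $M$ step by step with two copies of each stack, and unloads stack $1$. So $P_M$ is a routine with $2k$ rails and it computes the same partial map as $M$. If $M$ halts on $w$ in time $\tau$, the evaluation has between $\tau$ and $2(|w|+\tau)+4$ steps.

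\begin{lemma}\label{le:guard}
Assume that $M$ halts on all words and put $D_0(n)=2(n+T_M(n))+4$. If the scale satisfies $B_\ell\ge D_0(N_\ell)$ for all $\ell$, then $P_M$ is guarded by $D_0$.
\end{lemma}

\begin{proof}
The first argument is always passed on unchanged by the rules, so its value cannot increase. This gives (G1). Consider a run as in (G2) and put $\ell=\lambda(n)$. The $2k$ rails are threads that begin with level at most $\ell$. By remark~\ref{re:thread}, they have level $\ell$ throughout.

The last argument of $\load$ begins at most at $n$ and decreases with each letter read. So the letters read by the run form a word $w$ with $|w|\le n$. We claim that the run applies the same rules, in the same order, as the evaluation of $\main(w)$, and that the two rails of stack $i$ are at most $\code{\ell,c_i}^+$ and $\code{\ell,c_i}^-$, where $c_i$ is the content of that stack at the same point of the evaluation. Note that $|c_i|\le n+T_M(n)<B_\ell$.

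The claim holds after the first step, since the rails are then equal to $\code{\ell,\varepsilon}^\pm$. Assume that it holds up to some state. At $\load$, the next rule is the right one by the choice of $w$. At a push or a halt, there is only one rule. At a pop or at $\out$, the rule is the right one by points 3 and 4 of lemma~\ref{le:rails}. The inequalities are preserved by points 1 and 2 for a stack that is pushed or popped, and the other rails do not increase. This proves the claim. The run is therefore no longer than the evaluation of $\main(w)$, which has at most $D_0(n)$ steps.
\end{proof}

\subsection{Restarting a routine}
\label{ss:restart}

Let $P$ be a routine with $r$ rails and let $\main(x)\to g_0(\vec t_0)$ be its first rule. We define a program $R(P)$ that runs $P$ against a clock $(u,v)$ while it builds a longer clock $(u',v')$. When time is up, it recovers the input from the copies that lie under the rails, and starts again.

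Each function $f\ne\main$ of $P$ gives a function $\hat f$ with four more arguments. There are also fresh functions $\start$, $\clean_1,\dots,\clean_{r+1}$, $\meet$ and $\flip$, and a new rule for $\main$. For a right-hand side $t$ of $P$, we put
\[
\hat t=\hat g\big(\vec t,\,u,\,v,\,s(s(u')),\,\bar s(\bar s(v'))\big)\quad\text{if $t=g(\vec t\,)$ with $g$ a function},
\]
and $\hat t=t$ if $t$ is a constructor term. We write $\vec z$ for $z_1,\dots,z_r$, and $\vec z_j^{\,a}$ for this list with $z_j$ replaced by $a^{\sigma_j}(z_j)$, where $a$ is a letter or $e$. The rules of $R(P)$ are:
\begin{align}
\main(x)&\to\start(x,0,e^-(x))\label{r:main}\\
\start(x,u,v)&\to\hat g_0\big(\vec t_0,u,v,s(0),\bar s(e^-(x))\big)\label{r:start}\\
\hat f(\vec p,s(u),\bar s(v),u',v')&\to\hat t\label{r:tick}\\
\hat f(x,\vec z,\vec y,0,e^-(w),u',v')&\to\clean_1(x,\vec z,w,u',u',v')\label{r:time}\\
\clean_j(x,\vec z_j^{\,a},w,s(h),u',v')&\to\clean_j(x,\vec z,w,h,u',v')\label{r:pop}\\
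\clean_j(x,\vec z_j^{\,e},w,h,u',v')&\to\clean_{j+1}(x,\vec z,w,u',u',v')\label{r:bottom}\\
\clean_{r+1}(x,\vec z,w,h,u',v')&\to\meet(x,\,x,\vec z,w,\,\nil,u',v')\label{r:enter}\\
\meet\big(x,a(w_0),\dots,a(w_{r+1}),b,u',v'\big)&\to\meet\big(x,w_0,\dots,w_{r+1},a(b),s(u'),\bar s(v')\big)\label{r:meet}\\
\meet(x,\nil,\dots,\nil,b,u',v')&\to\flip(x,b,\nil,u',v')\label{r:met}\\
\flip(x,a(b),b',u',v')&\to\flip(x,b,a(b'),u',v')\label{r:turn}\\
\flip(x,\nil,b',u',v')&\to\start(b',u',v').\label{r:again}
\end{align}
There is one rule~\eqref{r:tick} for each rule $f(\vec p)\to t$ of $P$ with $f\ne\main$, the four clock variables being fresh. There is one rule~\eqref{r:time} for each function $f\ne\main$, where $\vec y$ lists variables for its remaining arguments. The index $j$ ranges from $1$ to $r$ and $a$ ranges over $\Gamma$. These rules are left-linear and do not overlap, so $R(P)$ is a tail-recursive program. It does not depend on any scale.

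\begin{lemma}\label{le:real}
The program $R(P)$ is a routine with no rail and it computes the same partial map as $P$. If $\main(w)$ evaluates in $\tau$ steps in $P$, it evaluates in at least $\tau$ and at most $C_r(\tau+|w|)$ steps in $R(P)$, where $C_r$ depends only on $r$. If the evaluation is infinite in $P$, it is infinite in $R(P)$.
\end{lemma}

\begin{proof}
We allow $\tau=\infty$. Consider the call of $\start$ on $w$ and on the clock $j$ over $w$. If $j\ge\tau-1$, rules~\eqref{r:start} and~\eqref{r:tick} reproduce the whole evaluation in $P$, in $\tau$ steps. Otherwise, they reproduce its first $j+1$ steps, and then~\eqref{r:time} applies. Each rail stores at most $j+1$ letters and the counter $u'$ is $1+2j$, so rules~\eqref{r:pop} and~\eqref{r:bottom} replace each rail by $w$. Then $\meet$ receives $r+2$ copies of $w$ and builds the mirror image of $w$, from which $\flip$ builds $w$. We reach the call of $\start$ on $w$ and on the clock $j'=1+2j+|w|$, after at most $(2r+5)j'$ steps. The first argument has been $w$ all along.

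The successive clocks at least double. If $\tau$ is finite, the last one is at most $2\tau+|w|$, so the total number of steps is at most $1+2(2r+5)(2\tau+|w|)+\tau$. If $\tau$ is infinite, the restarts never stop.
\end{proof}

For the rest of this subsection, we assume that $P$ is guarded by $D$ and that $B_\ell>3D(N_\ell)$ for all $\ell$.

\begin{notation}
We cut a lossy run of $R(P)$ into \emph{rounds}, a new one beginning at each state of the function $\start$. Round $i$ begins at $\start(n_i,u_i,v_i)$ and its \emph{level} is $\lambda(n_i)$. It contains $\theta_i$ steps~\eqref{r:tick} and $\mu_i$ steps~\eqref{r:meet}, and its \emph{weight} is
\[
\gamma_i=1+2\theta_i+\mu_i .
\]
A round is \emph{calm} when it is followed by a round of the same level. If a finite run ends at $\start$, its last round is empty. In a non-empty round, the steps~\eqref{r:start} and~\eqref{r:tick}, without their clocks, form a lossy run of $P$ from $\main(n_i)$, of length $\theta_i+1$. We call it the \emph{inner run}.
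\end{notation}

\begin{lemma}\label{le:rounds}
The following properties hold whenever the rounds they mention exist.
\begin{enumerate}
\item In round $i$, the first argument of each state is at most $n_i$. Moreover $\theta_i\le u_i$ and $\mu_i\le n_i$.
\item Round $i$ has at most $(2r+5)\gamma_i$ steps.
\item We have $n_{i+1}\le\mu_i\le n_i$ and $\gamma_{i+1}\le3\gamma_i$.
\item If round $i$ is calm, then $\gamma_i\le3D(n_i)$.
\item If rounds $i$ and $i+1$ are both calm, then $\gamma_{i+1}\ge2\gamma_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The first argument is at most $n_i$ during the inner run, by (G1), and it does not increase afterwards. Each step~\eqref{r:tick} consumes at least one unit of $u$. Each step~\eqref{r:meet} lowers all of $w_0,\dots,w_{r+1}$, and $w_0$ begins as a copy of the first argument.

2. Before $\meet$ is reached, $u'$ is at most $1+2\theta_i$. So, for each $j$, the counter $h$ allows at most $1+2\theta_i$ steps~\eqref{r:pop}. The argument $b$ is at most $\mu_i$ when $\flip$ is reached, so there are at most $\mu_i$ steps~\eqref{r:turn}. There are at most $r$ steps~\eqref{r:bottom} and at most one step of each of the kinds \eqref{r:start}, \eqref{r:time}, \eqref{r:enter}, \eqref{r:met} and~\eqref{r:again}. The total is at most $\theta_i+r(1+2\theta_i)+2\mu_i+r+5\le(2r+5)\gamma_i$.

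3. The sum $b+b'$ does not increase under~\eqref{r:turn}, hence $n_{i+1}\le\mu_i$. The counter $u'$ receives $\gamma_i$ successors in all, hence $u_{i+1}\le\gamma_i$. With point 1, we get $\gamma_{i+1}\le1+2\gamma_i+\mu_i\le3\gamma_i$.

4. Put $\ell=\lambda(n_i)=\lambda(n_{i+1})$. Just after step~\eqref{r:enter}, each of the numbers $w_0,\dots,w_{r+1}$ is at least $\mu_i\ge n_{i+1}$, so its image under $\lambda$ is at least $\ell$. We trace these numbers back to the last state of the inner run.
\begin{itemize}
\item The first argument $x$ of that state is at least $w_0$, so $\lambda(x)\ge\ell$.
\item For $1\le j\le r$, the variable $z_j$ is at least $w_j$ in the step~\eqref{r:bottom} of index $j$. So the matched value $e^{\sigma_j}_*(z_j)$ has level at least $\ell$. Up to that step, the $j$-th rail is a thread, so it had level at least $\ell$ at the end of the inner run.
\item The variable $w$ is at least $w_{r+1}$ in step~\eqref{r:time}. So the matched value $e^-_*(w)$ has level at least $\ell$.
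\end{itemize}
By the first two items, (G2) applies and gives $\theta_i+1\le D(n_i)$. Since $1+\mu_i\le1+n_i\le D(n_i)$, we get $\gamma_i\le3D(n_i)$.

5. Let $\ell$ be the common level. Follow the argument $v'$ of round $i$, which becomes the argument $v$ of round $i+1$. It is a thread. It is built from $e^-_*(x)$ with $x\le n_i$, so it begins with level at most $\ell$. It receives $\gamma_i$ constructors $\bar s$ in all, then loses $\theta_{i+1}$ of them, and is finally matched by $e^-_*(w)$ in step~\eqref{r:time} of round $i+1$. This matched value has level at least $\ell$, by the third item above applied to round $i+1$. So the thread has level $\ell$ throughout.

By point 4, we have $\gamma_i\le3D(N_\ell)<B_\ell$, and point 1 of lemma~\ref{le:rails} gives $v_{i+1}\le\code{\ell,\bullet^{\gamma_i}}^-$. Suppose that $\theta_{i+1}<\gamma_i$. Then point 2 of that lemma gives $e^-_*(w)\le\code{\ell,c}^-$ for the non-empty word $c=\bullet^{\gamma_i-\theta_{i+1}}$, which contradicts its point 4. Hence $\theta_{i+1}\ge\gamma_i$ and $\gamma_{i+1}\ge2\gamma_i$.
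\end{proof}

\begin{proposition}\label{pr:restart}
The program $R(P)$ has no infinite lossy run. Moreover, in a lossy run from $\main(n)$:
\begin{enumerate}
\item the rounds of a given level $m$ are consecutive, all of them are calm except the last one, and the calm ones have total weight at most $6D(\min(n,N_m))$;
\item for $j\ge1$, the rounds that belong to the $j$ highest levels occurring in the run have total weight at most $7\cdot3^j\,D(n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Between two visits to $\start$, a run goes through the functions $\hat f$, then $\clean_1,\dots,\clean_{r+1}$, then $\meet$, then $\flip$. The rules that stay within one of these phases are \eqref{r:tick}, \eqref{r:pop}, \eqref{r:meet} and~\eqref{r:turn}. They strictly lower $u$, $h$, $w_0$ and $b$, respectively. So an infinite run, from whatever state, has infinitely many rounds. Their levels do not increase, by point 3 of lemma~\ref{le:rounds}, so they are eventually all calm. This contradicts points 4 and 5 of that lemma.

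The first claim follows from the same three points, by summing a geometric series. For the second one, we have $u_1=0$, so $\gamma_1\le1+n\le D(n)$. A calm round has weight at most $3D(n)$ and weights at most triple from one round to the next. By induction, the $h$-th round that is not calm has weight at most $3^{h+1}D(n)$. The total weight is thus at most $\big(6j+\sum_{h=1}^j3^{h+1}\big)D(n)\le7\cdot3^jD(n)$.
\end{proof}

\subsection{The case of arbitrary monotone maps}
\label{ss:main}

One application of $R$ is enough to get an interpretation, but its heat may be multiplied by three at each fall to a lower level. A second application removes this factor: after two falls, the input is so short that restarting the first layer from its beginning costs almost nothing.

\begin{theorem}\label{th:main}
Let $M$ be a machine with $k$ stacks and let $\Sigma_M$ be the tail-recursive program $R(R(P_M))$. There is a constant $C$, depending only on $k$, such that the following properties hold.
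\begin{enumerate}
\item The program $\Sigma_M$ computes the same partial map as $M$. If $M$ halts on $w$ in time $\tau$, then $\main(w)$ evaluates in at least $\tau$ and at most $C(|w|+\tau+1)$ steps.
\item The program $\Sigma_M$ admits a numerical interpretation if and only if $M$ halts on all words.
\item In that case, it admits a numerical interpretation by computable maps that measures words and satisfies, for all $n$,
\[
T_M(n)\le[\main](n)\le C\,(n+T_M(n)+1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The first point follows from lemma~\ref{le:real}, applied twice. By the same lemma, if $M$ does not halt on $w$, the evaluation of $\main(w)$ is infinite. Proposition~\ref{pr:sound} then excludes any numerical interpretation. It remains to prove the third point, assuming that $M$ halts on all words.

\smallskip\noindent\emph{The scale.} Let $D_0$ be as in lemma~\ref{le:guard}. We put $\kappa=4k+5$, $D_1=24\kappa D_0$ and
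\[
N_0=0,\qquad N_{m+1}=N_m+3^{m+2}D_1(N_m),\qquad B_m=3D_1(N_m)+1 .
\]

\smallskip\noindent\emph{The first layer.} By lemma~\ref{le:guard}, the routine $P_M$ is guarded by $D_0$, so the results of~\ref{ss:restart} apply to it, with $2r+5=\kappa$. Consider a non-empty lossy run of $R(P_M)$ from $\main(n)$ and let $j$ be the number of levels of its rounds. By proposition~\ref{pr:restart} and point 2 of lemma~\ref{le:rounds}, its length is at most
\[
1+7\kappa\,3^jD_0(n)\le3^{j-1}D_1(n).
\]
Since $j\le\lambda(n)+1$, we obtain:
\begin{equation}\tag{$*$}\label{eq:crude}
\text{each lossy run of $R(P_M)$ from $\main(n)$ has length at most $3^{\lambda(n)}D_1(n)$.}
\end{equation}
Suppose that the run ends in round $i$, at a state whose first argument is $x$. Points 1 and 3 of lemma~\ref{le:rounds} give $x\le n_i\le\dots\le n_1\le n$. If moreover $\lambda(x)\ge\lambda(n)$, then $j=1$ and the length is at most $D_1(n)$. Thus the routine $R(P_M)$, which has no rail, is guarded by $D_1$.

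\smallskip\noindent\emph{The second layer.} The results of~\ref{ss:restart} now apply to $R(P_M)$, with $r=0$ and $D=D_1$. So $\Sigma_M$ has no infinite lossy run. Consider a lossy run of $\Sigma_M$ from $\main(n)$ and put $\ell=\lambda(n)$. By proposition~\ref{pr:restart}, its rounds of level $\ell$ or $\ell-1$ have total weight at most $63D_1(n)$.

Let $m\le\ell-2$. The calm rounds of level $m$ have total weight at most $6D_1(N_m)$. There is at most one other round of that level. By~\eqref{eq:crude}, applied to its inner run, it satisfies $\theta_i\le3^mD_1(N_m)$. It also satisfies $1+\mu_i\le D_1(N_m)$, so its weight is at most $3^{m+1}D_1(N_m)$. The rounds of level $m$ therefore have total weight at most
\[
(6+3^{m+1})D_1(N_m)\le N_{m+1}-N_m .
\]
If $\ell\ge2$, the sum of these bounds over $m\le\ell-2$ is $N_{\ell-1}<n$. In all cases, point 2 of lemma~\ref{le:rounds} bounds the length of the run by
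\[
1+5\big(63D_1(n)+n\big)\le320\,D_1(n).
\]

\smallskip\noindent\emph{The interpretation.} Lemma~\ref{le:least} gives a numerical interpretation that measures words and satisfies $[\main](n)\le320D_1(n)$, which is the required upper bound. The lower bound follows from the first point and proposition~\ref{pr:sound}. Finally, $T_M$ is computable, hence so is the scale. One can then list the lossy steps from any state and explore its finite tree of runs, so all the maps are computable.
\end{proof}

\begin{corollary}\label{co:complete}\leavevmode
\begin{enumerate}
\item A total map on words is computable if and only if it is computed by a program that admits a numerical interpretation.
\item Let $T$ be any map with $T(n)\ge n+1$. A machine $M$ halts on all words with $T_M=O(T)$ if and only if $\Sigma_M$ admits a numerical interpretation that measures words and satisfies $[\main]=O(T)$.
\item From any finite TRS, left-linear or not, one can compute a program that admits a numerical interpretation if and only if the TRS terminates.
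\end{enumerate}
\end{corollary}

\begin{proof}
The first two points follow from theorem~\ref{th:main} and proposition~\ref{pr:sound}. For the third one, take a machine that explores the whole reduction tree of the term coded by its input, and that halts on inputs coding no term. Reduction trees are finitely branching, so this machine halts on all words exactly when the TRS terminates.
\end{proof}

The theorem also applies to two standard methods on terms. A proof by dependency pairs with a \emph{weakly monotone algebra over $\Nb$} assigns monotone maps to the operations and to marked copies $f^\sharp$ of the functions, so that the rules decrease weakly and the dependency pairs decrease strictly~\cite{AG00}. A \emph{tuple interpretation over $\Nb^2$}~\cite{KV21} uses the product order, together with the strict order given by $(c,n)>(c',n')$ when $c>c'$ and $n\ge n'$. Its maps must preserve both orders in each argument and the rules must decrease strictly.

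\begin{corollary}\label{co:terms}
For every computable $G:\Nb\to\Nb$, there is a program in which $\main(w)$ needs at least $G(|w|)$ evaluation steps for each word $w$, and whose termination is proved by each of the following: a numerical interpretation, dependency pairs with one weakly monotone algebra over $\Nb$, and a tuple interpretation over $\Nb^2$.
\end{corollary}

\begin{proof}
Take $\Sigma_M$, for a machine $M$ that halts on each word $w$ after time at least $G(|w|)$, with the interpretation of theorem~\ref{th:main}. Its dependency pairs are the $f^\sharp(\vec p)\to g^\sharp(\vec t\,)$ for the rules $f(\vec p)\to g(\vec t\,)$. So it suffices to interpret each operation $\varphi$ by $\varphi_*$ and each $f^\sharp$ by $[f]$.

For tuples, let $K\ge2$ bound the number of occurrences of a variable in a right-hand side. On arguments $(c_i,n_i)$, we interpret a constructor $\varphi$ and a function $f$ by
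\[
\Big(\sum_ic_i,\ \varphi_*(\vec n)\Big)\qquad\text{and}\qquad
\Big(K^{[f](\vec n)}\big(1+\sum_ic_i\big),\ f_*(\vec n)\Big).
\]
These maps preserve both orders, and the second component does not increase in a rule. Fix a rule and a valuation. Let $c$ be the sum of the first components of the variables and $h\ge1$ the heat of the left-hand side. The first component is $K^h(1+c)$ on the left. On the right, it is at most $K^{h-1}(1+Kc)$, which is smaller.
\end{proof}

\begin{remark}
The length two is optimal for tuples. Indeed, a tuple interpretation of length one is a strictly monotone interpretation in $\Nb$. It implies simple termination~\cite{Z94}, and one computable function eventually dominates the derivation lengths of all finite simply terminating systems~\cite{W94}.
\end{remark}

\subsection{The case of multiply recursive constructors}
\label{ss:mr}

In the proof of theorem~\ref{th:main}, the current $e^-_*(n)$ is at least $B_{\lambda(n)}$, hence at least $T_M(n)$. We now show that, beyond the multiply recursive functions, some constructor must have a fast-growing current.

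The \emph{multiply recursive} functions are generated from the primitive recursive ones by composition and nested recursion along the lexicographic orders of the sets $\Nb^j$. We use two classical facts~\cite{P67}. A total function is multiply recursive if and only if it is computable within a multiply recursive time bound. Each unary multiply recursive function is eventually dominated by $n\mapsto A_k(n,\dots,n)$ for some $k\ge2$, where the $k$-ary Ackermann function is computed by the following program (see also~\cite{MS11}):
\begin{align*}
A_k(0,\dots,0,y)&\to s(y)\\
A_k(\vec x,s(x),0)&\to A_k(\vec x,x,s(0))\\
A_k(\vec x,s(x),s(y))&\to A_k(\vec x,x,A_k(\vec x,s(x),y))\\
A_k(\vec x,s(x),0,\vec 0,y)&\to A_k(\vec x,x,y,\vec 0,y).
\end{align*}
In the last line, $\vec x$ and $\vec 0$ are any lists of variables and of zeros that give the right arity. The upper bound below adapts to call trees the decomposition that is used to bound bad sequences in Dickson's lemma~\cite{FFSS11}.

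\begin{theorem}\label{th:mr}
Consider the programs that admit a numerical interpretation in which the current of each constructor is bounded by a multiply recursive function.
\begin{enumerate}
\item In such a program, the length of the evaluation of a call is bounded by a multiply recursive function of the depth of its arguments.
\item The total maps on words that these programs compute are exactly the multiply recursive ones. All of them are obtained with constructors whose currents are $0$ or the successor.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $k\ge1$ bound the arities and $m$ the sizes of the right-hand sides. By iterating a monotone bound on the currents of the constructors, we get a multiply recursive $G$ such that each value of depth at most $n$ has current at most $G(n)$.

A \emph{point} is a pair $(f,\vec x)$, with $f$ a function and $\vec x\in\Nb^k$. Its heat is $[f](\vec x)$, where extra coordinates are ignored. The point of a call is given by the currents of its arguments, padded with zeros. A \emph{cylinder} of dimension $d$ is a set of points obtained by fixing $f$ and $k-d$ coordinates. A \emph{cover} of a call is a finite list of cylinders that contains every point whose heat is at most that of the call. Its \emph{type} is $\vec c=(c_k,\dots,c_0)$, where $c_d$ counts its cylinders of dimension $d$. Every call has a cover of type $(F,0,\dots,0)$, where $F$ is the number of functions.

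When $c_d>0$, let $\vec c^{\,d,n}$ be obtained from $\vec c$ by lowering $c_d$ by one and, if $d>0$, adding $kG(n)$ to $c_{d-1}$. It is lexicographically smaller than $\vec c$. Hence the following nested recursion defines a multiply recursive function:
\[
H(\vec c,n)=\sum_{d\,:\,c_d>0}\Phi_d^{\,m}(n+1),\qquad\text{where}\quad
\Phi_d(y)=y+1+H(\vec c^{\,d,n},y).
\]
Consider a call whose arguments have depth at most $n$ and which has a cover of type $\vec c$. We prove, by lexicographic induction on $\vec c$, that $H(\vec c,n)$ bounds the length of its evaluation and, if it returns a value, the depth of that value.

The point $(f,\vec x)$ of the call lies in a cylinder $Z$ of the cover, of some dimension $d$. By monotonicity, a point of $Z$ with strictly smaller heat has a free coordinate $i$ that is less than $x_i\le G(n)$. So there is no such point if $d=0$. If $d>0$, they all lie in $kG(n)$ cylinders of dimension $d-1$, repetitions being allowed. Replacing $Z$ by these, we see that each call of strictly smaller heat has a cover of type $\vec c^{\,d,n}$.

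If no rule applies to the call, there is nothing to prove. Otherwise, we apply the rule and treat the at most $m$ operations of its right-hand side from the leaves to the root. At first, $n+1$ bounds both the number of steps made and the depth of the values at hand. Suppose that $y$ does so before some operation is treated. A constructor adds one to the depth. A function applied to values is a call of strictly smaller heat, by proposition~\ref{pr:sound}, so its cost and the depth of its result are at most $H(\vec c^{\,d,n},y)$. An operation with an argument that has not reached a value causes no step. In every case, $\Phi_d(y)$ is a bound afterwards. So $\Phi_d^{\,m}(n+1)$ is a bound at the end, which completes the induction.

2. By the first point, a total map computed by such a program is computable within a multiply recursive time bound, so it is multiply recursive.

Conversely, let $M$ be a machine that computes a multiply recursive map, with $T_M$ multiply recursive. Since $T_M$ is monotone, there are $k$ and $b$ with $T_M(n)\le A_k(n+b,\dots,n+b)$ for all $n$. We take the rules of $A_k$, and the usual rules for the length $\mathsf{len}(x)$ and for the reversal with an accumulator $\mathsf{rev}(x,y)$. We represent stacks by words and control states by constants. Each transition of $M$ gives a rule $\run(s(u),q,\dots)\to\run(u,q',\dots)$ and each halting state gives a rule $\run(u,q,y_1,\dots)\to\mathsf{rev}(y_1,\nil)$. With $t=s^b(\mathsf{len}(x))$, we add
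\[
\main(x)\to\run\big(A_k(t,\dots,t),\,q_0,\,\mathsf{rev}(x,\nil),\,\nil,\dots,\nil\big).
\]
This program computes the same map as $M$. We give its constants the current $0$ and its unary constructors the successor, and we order its functions by $\mathsf{len}<\mathsf{rev}<A_k<\run<\main$.

In each rule $f(\vec p)\to t$, each subterm $g(\vec t\,)$ of $t$ headed by a function satisfies one of two conditions. Either $g<f$, or $g=f$ and there is an index $j$ such that $t_i=p_i$ for $i<j$ while $t_j$ is the immediate subterm of $p_j$. In the second case, $\vec t_*$ is lexicographically smaller than any $\vec n\ge\vec p_*$, whatever its later entries are. So we can define $f_*(\vec n)$ and $[f](\vec n)$ by induction on $f$ and then on the lexicographic order of $\vec n$. They are the maxima of $t_*$ and of $1+[t]$ over the finitely many rules $f(\vec p)\to t$ and valuations with $\vec p_*\le\vec n$, an empty maximum being $0$. These maps are monotone and satisfy the inequalities of a numerical interpretation by construction.
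\end{proof}

\section{Conclusion}

We have shown that one natural number on each wire is enough to prove termination of a program for any total computable function, and that the heat can match the running time of any always-halting stack machine, up to a constant factor and a linear term. The program is obtained from the instructions of the machine; all the knowledge about its running time is in the interpretation. The ceiling that Dickson's lemma suggests does exist, but it comes from the growth allowed to the constructors.

Three questions remain. The first one is whether a translation that knows no time bound can be complete for polynomial time when \emph{all} currents and heats must be polynomially bounded; our currents are not, in general, since they distinguish all stacks up to a given length. The second one is whether programs on trees can be translated directly with constant overhead: lemma~\ref{le:rails} uses the fact that rails are built from unary constructors. The third one is to get the same tight bound for a cost that also counts the structure $3$-cells, as in~\cite{BG09}.

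\begin{thebibliography}{99}

\bibitem{AG00} Thomas Arts and J\"urgen Giesl, \emph{Termination of term rewriting using dependency pairs}, Theoretical Computer Science \textbf{236} (2000), 133--178.

\bibitem{BG09} Guillaume Bonfante and Yves Guiraud, \emph{Polygraphic programs and polynomial-time functions}, Logical Methods in Computer Science \textbf{5} (2009), no.~2.

\bibitem{EWZ08} J\"org Endrullis, Johannes Waldmann and Hans Zantema, \emph{Matrix interpretations for proving termination of term rewriting}, Journal of Automated Reasoning \textbf{40} (2008), 195--220.

\bibitem{FFSS11} Diego Figueira, Santiago Figueira, Sylvain Schmitz and Philippe Schnoebelen, \emph{Ackermannian and primitive-recursive bounds with Dickson's lemma}, LICS 2011, arXiv:1007.2989.

\bibitem{Go77} Leslie Goldschlager, \emph{The monotone and planar circuit value problems are log space complete for P}, SIGACT News \textbf{9} (1977), no.~2, 25--29.

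\bibitem{Gr95} Bernhard Gramlich, \emph{Abstract relations between restricted termination and confluence properties of rewrite systems}, Fundamenta Informaticae \textbf{24} (1995), 3--23.

\bibitem{G06} Yves Guiraud, \emph{Termination orders for 3-dimensional rewriting}, Journal of Pure and Applied Algebra \textbf{207} (2006), 341--371.

\bibitem{G07} Yves Guiraud, \emph{Polygraphs for termination of left-linear term rewriting systems}, arXiv:cs/0702040, 2007.

\bibitem{GV23} Liye Guo and Deivid Vale, \emph{Analyzing innermost runtime complexity through tuple interpretations}, arXiv:2303.13256, 2023.

\bibitem{HL89} Dieter Hofbauer and Clemens Lautemann, \emph{Termination proofs and the length of derivations}, Lecture Notes in Computer Science \textbf{355} (1989), 167--177.

\bibitem{KV21} Cynthia Kop and Deivid Vale, \emph{Tuple interpretations for higher-order complexity}, FSCD 2021, arXiv:2105.01112.

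\bibitem{K85} Richard Korf, \emph{Depth-first iterative-deepening: an optimal admissible tree search}, Artificial Intelligence \textbf{27} (1985), 97--109.

\bibitem{L04} Ingo Lepper, \emph{Simply terminating rewrite systems with long derivations}, Archive for Mathematical Logic \textbf{43} (2004), 1--18.

\bibitem{M03} Richard Mayr, \emph{Undecidable problems in unreliable computations}, Theoretical Computer Science \textbf{297} (2003), 337--354.

\bibitem{MS11} Georg Moser and Andreas Schnabl, \emph{Termination proofs in the dependency pair framework may induce multiple recursive derivational complexity}, RTA 2011, arXiv:1103.5082.

\bibitem{P67} R\'ozsa P\'eter, \emph{Recursive functions}, Academic Press, 1967.

\bibitem{S10} Philippe Schnoebelen, \emph{Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets}, Lecture Notes in Computer Science \textbf{6281} (2010), 616--628.

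\bibitem{W94} Andreas Weiermann, \emph{Complexity bounds for some finite forms of Kruskal's theorem}, Journal of Symbolic Computation \textbf{18} (1994), 463--488.

\bibitem{W95} Andreas Weiermann, \emph{Termination proofs for term rewriting systems by lexicographic path orderings imply multiply recursive derivation lengths}, Theoretical Computer Science \textbf{139} (1995), 355--362.

\bibitem{Y22} Akihisa Yamada, \emph{Tuple interpretations for termination of term rewriting}, Journal of Automated Reasoning \textbf{66} (2022), 667--688.

\bibitem{Z94} Hans Zantema, \emph{Termination of term rewriting: interpretation and type elimination}, Journal of Symbolic Computation \textbf{17} (1994), 23--50.

\end{thebibliography}
\end{document}
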